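# On the Error Tolerance of Softmax Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei et al. (2020) proved that tabular softmax policy gradient converges at rate $O(1/t)$ when action values are exact. We prove three results for action values that carry a persistent, possibly adversarial, error of size $\epsilon$. First, for every constant step size the sub-optimality is at most $C/t+\Lambda\epsilon$, where $\Lambda$ is explicit and independent of the initialization. Below an explicit positive error level the method still reaches the exact optimum, at rate $O(1/t)$ if the optimal policy is unique. Second, with entropy regularization at temperature $\tau$, a polynomially small error permits linear convergence from any initialization to a floor of order $\epsilon^2/\tau$. Third, we determine how much the unregularized method amplifies small errors. The worst-case factor is exactly $2/(1-2\gamma)$ for discount factors $\gamma<1/2$, and it is exponential in the number of states for every $\gamma>1/2$. Entropy regularization therefore reduces the accuracy required of a critic from exponential to polynomial.

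## 1. Introduction

A policy gradient method is usually driven by a critic, whose estimates of the action values are biased. This paper asks what remains of the global convergence theory of softmax policy gradient when the bias never disappears.

The theory for exact values is well developed. Agarwal et al. (2021) proved asymptotic convergence. Mei et al. (2020, Theorems 4 and 6) proved an $O(1/t)$ rate, and a linear rate under entropy regularization. Their constants contain $1/c^2$, where $c$ is an infimum of action probabilities along the trajectory. Laroche and Tachet des Combes (2021) and Liu et al. (2024) removed the step size restriction from the $O(1/t)$ rate. Li et al. (2023) showed that convergence can take time doubly exponential in the effective horizon. All these upper bounds use the fact that values never decrease, which is false with an inexact critic.

Less is known about persistent errors. Approximate policy iteration loses $O(\epsilon/(1-\gamma)^2)$ in the limit (Bertsekas and Tsitsiklis, 1996), and natural policy gradient also has polynomial error floors (Cen et al., 2022; Xiao, 2022). General results on biased gradient methods give approximate stationarity (Tadić and Doucet, 2017). That is not enough here, since the softmax gradient vanishes near every deterministic policy. With entropy regularization, Ding et al. (2021) treat nearly unbiased stochastic gradients and Labbi et al. (2026) analyze a sampled actor-critic. Both work with lower bounds on action probabilities. Shang et al. (2026) study fixed reward errors in one-step problems.

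We consider three questions. *(i)* Does the $O(1/t)$ rate survive a persistent error? *(ii)* Does the linear rate survive, with an error floor free of $1/c$? *(iii)* Does regularization change how accurate the critic must be?

*First*, we prove the bound $C/t+\Lambda\epsilon$ for every finite MDP, initialization and constant step size. The case $\epsilon=0$ recovers the rate of Mei et al. and its extension by Liu et al. If $\Lambda\epsilon$ is at most the action gap, there is no error floor. In place of monotonicity, we show that a state's value can decrease only while it is close to the value of some deterministic policy.

*Second*, we extend the linear rate to inexact critics. Neither the tolerated error nor the floor involves action probabilities. The proof splits the logits into a small part that absorbs the errors and a part that performs gradient ascent with small relative error.

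*Third*, we prove that $\Lambda$ must be exponential in the number of states whenever $\gamma>1/2$, and we find the exact amplification factor for $\gamma<1/2$. In one family of MDPs, an exponentially small error keeps the unregularized method $1/8$ away from optimal forever. On the same family, the regularized method has exponentially small limiting sub-optimality.

Section 2 fixes notation. Sections 3, 4 and 5 present the three results, and Section 6 concludes. All proofs are in the appendix.

## 2. Notations and Settings

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be an MDP with $S$ states, $K\ge2$ actions, rewards in $[0,1]$ and $\gamma\in[0,1)$. Put $\Gamma=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action value and advantage functions. For an initial distribution $\rho$, the discounted occupancy
$$w^\pi_\rho(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid s_0\sim\rho,\pi)$$
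has total mass $\Gamma$.

Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta$ be the smallest positive value of $\Delta(s,a)$. We exclude the trivial case in which every action is optimal. The performance difference lemma gives
$$V^{\pi'}(\rho)-V^{\pi}(\rho)=\sum_s w^{\pi'}_\rho(s)\sum_a\pi'(a|s)A^\pi(s,a),\tag{1}$$
$$V^*(\rho)-V^{\pi}(\rho)=\sum_s w^{\pi}_\rho(s)\sum_a\pi(a|s)\Delta(s,a).\tag{2}$$

**Softmax policies.** Logits $\theta$ define $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The softmax Jacobian $H(\pi)=\mathrm{diag}(\pi)-\pi\pi^\top$ satisfies $H(\pi)\mathbf 1=0$ and
$$\|H(\pi)x\|_2^2\le\mathrm{Var}_\pi(x)\le\|x\|_\infty^2.\tag{3}$$
For iterates $\theta_t$ we write
$$\pi_t=\pi_{\theta_t},\qquad V_t=V^{\pi_t},\qquad \mathcal E_t=\|V^*-V_t\|_\infty,\qquad \mathcal E_\infty=\limsup_{t\to\infty}\mathcal E_t.$$

**Assumption 1 (Exploratory start).** The initial distribution $\mu$ used in the updates satisfies $m:=\min_s\mu(s)>0$.

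**Assumption 2 (Critic accuracy).** The critic's errors $e_t\in\mathbb R^{\mathcal S\times\mathcal A}$ satisfy $\|e_t\|_\infty\le\epsilon\le1/2$ for all $t$.

Both assumptions hold throughout. The errors may depend on the whole history, and they need not have mean zero or decay.

## 3. Policy Gradient with an Inexact Critic

### 3.1 The Update

Fix any step size $\eta>0$ and let $\alpha_t(s)=\eta\,w_\mu^{\pi_t}(s)\in[\eta m,\eta\Gamma]$.

**Update 1 (Inexact softmax policy gradient).** With $\hat Q_t=Q^{\pi_t}+e_t$ and $\hat A_t(s,a)=\hat Q_t(s,a)-\sum_b\pi_t(b|s)\hat Q_t(s,b)$,
$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha_t(s)\,\pi_t(a|s)\,\hat A_t(s,a).$$

For $e_t=0$ this is gradient ascent on $V^{\pi_\theta}(\mu)$, which is Algorithm 1 of Mei et al. (2020). Our bounds use the constants
$$\kappa=e^{\eta\Gamma^2},\qquad \nu=\frac{\eta\Gamma\kappa}{2},\qquad L=\frac{\kappa^2K\Gamma^2}{m^2},\qquad \Lambda=64\,\Gamma L\,K^S .$$
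For their step size $\eta=(1-\gamma)^3/8$ we have $\kappa\le e^{1/8}$.

### 3.2 Convergence Rates

#### 3.2.1 A Single State

At a fixed state, Update 1 is a bandit algorithm facing changing rewards. It is almost linear in the variables $e^{-\theta}$.

**Lemma 1 (Reciprocal weights).** Fix $s$, and put $y_t(a)=e^{-\theta_t(s,a)}$, $Z_t=\sum_ae^{\theta_t(s,a)}$ and $h_t=\alpha_t(s)/Z_t$. Then
$$0\le y_{t+1}(a)-y_t(a)+h_t\hat A_t(s,a)\le\nu h_t\hat A_t(s,a)^2.\tag{4}$$
Moreover, $Z_t$ has a positive lower bound that depends only on $\theta_1$, the sum $\sum_th_t$ diverges, and $\liminf_t\hat A_t(s,a)\le0$ for every $a$.

The proof uses conservation of the sum of logits, as in Agarwal et al. (2021). For exact gradient flow in bandits, the same change of variables appears in Bengio et al. (2026, Appendix A).

Next, a step improves the policy at a state unless the gradient there is of order $\epsilon$. Let $g_t(s)\in\mathbb R^K$ have entries $\pi_t(a|s)A^{\pi_t}(s,a)$.

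**Lemma 2 (Approximate ascent).** For all $s$ and $t$, we have $\pi_{t+1}(\cdot|s)\le\kappa\,\pi_t(\cdot|s)$ and
$$\sum_a\pi_{t+1}(a|s)A^{\pi_t}(s,a)\ge\frac{\eta m}{2\kappa}\|g_t(s)\|_2^2-\nu\epsilon^2.$$

#### 3.2.2 General MDPs

Lemma 2 allows a loss of order $\epsilon^2$ in each step, and plateaus can be extremely long. Our key lemma says that these losses cannot accumulate indefinitely.

**Lemma 3 (Bounded descent).** For all $s$ and $t<t'$, we have $V_{t'}(s)\ge V_t(s)-3LK^S\epsilon$.

The proof bounds the total length of the set of levels at which a value can fall. It is in the spirit of the Sard-type arguments of Tadić and Doucet (2017). Lemmas 1 and 3 together bring the iterates near the optimum.

**Lemma 4 (Uniform entry).** We have $\mathcal E_\infty\le\Lambda\epsilon/16$. There is a time $t_0$, depending only on the MDP, $\mu$, $\eta$ and $\theta_1$, such that $\mathcal E_t\le(\Lambda\epsilon+\Delta)/8$ for all $t\ge t_0$.

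**Theorem 1 (Rates with an inexact critic).** Run Update 1 with any $\eta>0$ and any $\theta_1$, and let $t_0$ be as in Lemma 4.

(a) For all $t>t_0$,
$$\mathcal E_t\le\frac{8\kappa K}{\eta\,m^3(1-\gamma)^2\,(t-t_0)}+\Lambda\epsilon.$$

(b) If $\epsilon\le\Delta/\Lambda$, then $\mathcal E_t\to0$ and $\sum_{t\le T}\mathcal E_t=O(\log T)$.

(c) If $\epsilon\le\Delta/\Lambda$ and each state has a unique optimal action, then for all $t>t_0$,
$$\mathcal E_t\le\frac{3}{\eta\,m\,\Delta\,(1-\gamma)^2\,(t-t_0)}.$$

**Remark 1.** Since $\mathcal E_t\le\Gamma$, part (a) gives $V^*(\rho)-V^{\pi_t}(\rho)\le C/t+\Lambda\epsilon$ for every $\rho$ and every $t\ge1$. The constant $C$ is independent of $\epsilon$ and of the errors. Like the constant $c$ of Mei et al., the time $t_0$ is not explicit. By Li et al. (2023), it can be doubly exponential in $\Gamma$ even when $\epsilon=0$. It has no effect on $\Lambda$.

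#### 3.2.3 Small Discount Factors

For $\gamma<1/2$, the size of the MDP drops out of the leading error term.

**Theorem 2 (Dimension-free floor).** Let $\gamma<1/2$. For every $\eta>0$, Update 1 satisfies
$$\mathcal E_\infty\le\frac{2\epsilon+\nu\Lambda^2\epsilon^2}{1-2\gamma}.$$
If $\eta\le(1-2\gamma)/10$, then also $\mathcal E_\infty\le6\epsilon/(1-2\gamma)$.

## 4. Entropy Regularized Policy Gradient with an Inexact Critic

### 4.1 The Regularized Update

Fix $\tau>0$. Let $\tilde V^\pi$ be the value of $\pi$ for the reward $r(s,a)-\tau\log\pi(a|s)$, and let $\tilde V^*$ be its maximum over policies. Put $\tilde Q^\pi=r+\gamma\mathcal P\tilde V^\pi$. All these values lie in $[0,R]$, where $R=\Gamma(1+\tau\log K)$.

**Update 2 (Inexact regularized policy gradient).**
$$\theta_{t+1}(s,\cdot)=\theta_t(s,\cdot)+\alpha_t(s)H(\pi_t(\cdot|s))\big[\tilde Q^{\pi_t}+e_t-\tau\theta_t\big](s,\cdot).$$

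Write $f(\theta)=\tilde V^{\pi_\theta}(\mu)$ and $f^*=\tilde V^*(\mu)$. We use three facts from Mei et al. (2020).

- **(F1)** $\partial f/\partial\theta(s,\cdot)=w^{\pi_\theta}_\mu(s)H(\pi_\theta(\cdot|s))[\tilde Q^{\pi_\theta}-\tau\theta](s,\cdot)$. This is their Lemma 10.
- **(F2)** $f$ is $\beta$-smooth with $\beta=(8+\tau(4+8\log K))\Gamma^3$. This combines their Lemmas 7 and 14.
- **(F3)** $\|\nabla f(\theta)\|_2^2\ge\frac{2\tau m^2}{S\Gamma}\min_{s,a}\pi_\theta(a|s)^2\,(f^*-f(\theta))$. This is their Lemma 15 with $\rho=\mu$ and the mismatch coefficient bounded by $\Gamma/m$.

Inserting the error directly into (F2) and (F3) gives a floor proportional to $\epsilon^2/\min_{s,a}\pi(a|s)^2$. That factor is typically exponential in $1/\tau$, even at the optimum. The argument below avoids it.

### 4.2 Convergence Rates

#### 4.2.1 A Single State

For $M\ge0$, consider the permutohedron
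$$\mathcal C_M=\Big\{v\in\mathbb R^K:\ \sum_av_a=0,\quad \sum_{a\in B}v_a\le M|B|(K-|B|)\ \text{ for all }B\subseteq\mathcal A\Big\}.$$
Taking $B$ to be a singleton or its complement shows that $\|v\|_\infty\le(K-1)M$ on $\mathcal C_M$.

**Lemma 5 (Invariant polytope).** Let $v\in\mathcal C_M$, $\|q\|_\infty\le\tau M$ and $0\le\alpha\tau\le2$. For every distribution $\pi$, the point $v+\alpha H(\pi)(q-\tau v)$ lies in $\mathcal C_M$.

The polytope does not depend on $\pi$. Bounded errors therefore cause a bounded displacement of the logits, however small the action probabilities are.

#### 4.2.2 General MDPs

We collect that displacement in one sequence and analyze what is left. Virtual iterates of this kind are familiar from perturbed iterate analysis (Mania et al., 2017).

**Lemma 6 (Shadow iterates).** Suppose that
$$0<\eta\le\frac1\beta,\qquad\epsilon\le\frac{\tau m(1-\gamma)^2}{48K^2}.\tag{5}$$
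Then the iterates of Update 2 can be written as $\theta_t=\phi_t+v_t$, where $\|v_t\|_\infty\le2K\epsilon/\tau$ and
$$\big\|(\phi_{t+1}-\phi_t)/\eta-\nabla f(\phi_t)\big\|_2\le\tfrac12\|\nabla f(\phi_t)\|_2,\tag{6}$$
$$\big\|\tilde V^{\pi_t}-\tilde V^{\pi_{\phi_t}}\big\|_\infty\le\tfrac18\|\nabla f(\phi_t)\|_2+2K^2\Gamma\epsilon^2/\tau.\tag{7}$$

**Theorem 3 (Linear rate with an inexact critic).** Under (5), Update 2 satisfies, for every $\theta_1$ and all $t\ge1$,
$$\big\|\tilde V^*-\tilde V^{\pi_t}\big\|_\infty\le\Big(\frac Rm+\sqrt{\beta R}\Big)e^{-\lambda(t-1)}+\frac{2K^2\epsilon^2}{\tau(1-\gamma)}.$$
Here $\lambda=\eta\tau m^2c_0^2/(3S\Gamma)$, with $c_0=K^{-1}e^{-2KM_0}$ and $M_0=\|\theta_1\|_\infty+R/\tau+1$.

The step size $1/\beta$ is the one in Theorem 6 of Mei et al. The probability bound $c_0$ affects only the speed of convergence.

#### 4.2.3 Choosing the Temperature

We have $V^\pi\le\tilde V^\pi\le V^\pi+\Gamma\tau\log K$ for every $\pi$. Hence $\mathcal E_\infty\le\Gamma\tau\log K+2K^2\Gamma\epsilon^2/\tau$. Taking equality in the second condition of (5) gives a guarantee for the original objective.

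**Corollary 1 (Polynomial amplification).** Let $\epsilon>0$, $\tau=48K^2\Gamma^2\epsilon/m$ and $0<\eta\le1/\beta$. From every initialization, Update 2 satisfies
$$\mathcal E_\infty\le\frac{49K^2\log K}{m(1-\gamma)^3}\,\epsilon.$$

## 5. Is Regularization Needed for Robustness?

Theorem 1 contains the factor $K^S$, while Corollary 1 is polynomial. We now show that the two algorithms do differ exponentially.

### 5.1 Lower Bounds

Suppose an action has two identical copies. An arbitrarily small error can separate their logits. Doing so enlarges the softmax normalizer and nearly freezes the state. A critic can therefore decide which state learns at any moment.

To make this precise, take an MDP with actions $\{0,1\}$. Its *doubling* replaces each action $i$ by two copies $(i,+)$ and $(i,-)$.

**Definition 1 (Schedule).** A *$\zeta$-schedule* consists of a deterministic policy $\sigma_0$ and an eventually periodic sequence $(s_k,\sigma_k)_{k\ge1}$ of states and deterministic policies. Every state must occur infinitely often, and $\sigma_k$ must agree with $\sigma_{k-1}$ off $s_k$. Each step must be *admissible*: for every $\pi$ that agrees with $\sigma_k$ off $s_k$,
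$$Q^\pi(s_k,\sigma_k(s_k))\ge Q^\pi(s_k,1-\sigma_k(s_k))-2\zeta.$$

**Lemma 7 (Simulation).** Fix a $\zeta$-schedule with $\zeta<\epsilon$, a number $B\ge1$, and any $\eta$ and $\mu$. The following holds for all sufficiently large $T$. Start Update 1 on the doubling, with equal logits on copies and with the odds of $\sigma_0(s)$ in $[T,BT]$ at every $s$. Then there are errors bounded by $\epsilon$ and times $t_1<t_2<\cdots$ such that, for all $k$ and $s$, the policy $\pi_{t_k}$ gives probability at least $1-2/T$ to the copies of $\sigma_k(s)$. At a state whose scheduled action never changes, this holds at all times.

We apply the lemma to a ladder of states in which each level multiplies the attainable loss by $2\gamma$. The ladder is in the tradition of the exponential-time examples for simple policy iteration of Melekopoglou and Condon (1994).

**Theorem 4 (Lower bounds).** Let $n\ge1$.

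(a) Let $\gamma,\xi\in(0,1)$, put $\Sigma_n=\sum_{k=0}^{n-1}(2\gamma)^k$, and let $0<\epsilon\le1/(4\Sigma_n)$. There is a deterministic MDP with $2n+1$ states and four actions with the following property. For every $\eta$ and $\mu$, some errors bounded by $\epsilon$ make Update 1, started at the uniform policy, satisfy
$$\mathcal E_\infty\ge(1-\xi)\cdot2\epsilon\,\Sigma_n.$$

(b) Let $\gamma>1/2$. There is an MDP with $2n+2$ states, four actions and $\Delta\ge(2\gamma-1)/32$ with the following property. For every $\eta$ and $\mu$, some initialization and some errors bounded by $\frac12(\gamma+\frac12)^{1-n}$ make Update 1 satisfy $\mathcal E_t\ge1/8$ for all $t$.

Thus, for $\gamma>1/2$, the factor $\Lambda$ must be exponential in $S$ in both Theorem 1(a) and Theorem 1(b), even for uniform $\mu$. In contrast, take the MDP of part (b) with uniform $\mu$ and any soft critic of the same accuracy. Corollary 1 gives $\mathcal E_\infty=O\big(n\Gamma^3(\gamma+\frac12)^{-n}\big)$ from every initialization.

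### 5.2 The Amplification Factor

Fix $\eta>0$ and $\gamma\in(0,1)$. Let $W_{S,K}(\epsilon)$ be the supremum of $\mathcal E_\infty$ under Update 1 with uniform $\mu$. The supremum is over MDPs with $S$ states and $K$ actions, initializations, and errors bounded by $\epsilon$. Theorems 2 and 4(a) together identify its first-order behavior.

**Corollary 2 (Threshold at one half).**
$$\sup_{S,K}\ \limsup_{\epsilon\to0}\frac{W_{S,K}(\epsilon)}{\epsilon}=\begin{cases}\dfrac{2}{1-2\gamma},&\gamma<1/2,\\[2mm]\infty,&\gamma\ge1/2.\end{cases}$$

## 6. Conclusions and Future Work

Both rates of Mei et al. (2020) extend to critics with persistent errors. Without regularization, the worst-case amplification of errors changes from dimension-free to exponential at $\gamma=1/2$. With entropy regularization it is polynomial for every discount factor.

Several questions remain. For $\gamma>1/2$, the base of the exponential is undetermined: our bounds are of order $(2\gamma)^{S/2}$ and $K^S$. The errors in the lower bounds are adversarial, and we do not know whether standard temporal difference critics can produce them. Finally, Corollary 1 concerns limiting accuracy and does not give a polynomial running time.

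## Appendix A. Proofs

### A.1 Proofs for Section 3: the unregularized update

When $s$ and $t$ are fixed, we drop them and write $x_a=\alpha\pi_a\hat A_a$ for the increment of a logit. The entries of $\hat Q$ differ by at most $\Gamma+1\le2\Gamma$, so $|\hat A_a|\le2\Gamma(1-\pi_a)$. It follows that
$$\sum_ax_a=0,\qquad |x_a|\le\eta\Gamma^2/2,\qquad e^{|x_a|}\le\sqrt\kappa.\tag{8}$$
Also, $A^{\pi_t}(s,a)+\Delta(s,a)=(V^*-V_t)(s)-\gamma\mathcal P(V^*-V_t)(s,a)$ is a difference of two numbers in $[0,\mathcal E_t]$. Therefore
$$|A^{\pi_t}(s,a)+\Delta(s,a)|\le\mathcal E_t,\qquad|\hat A_t(s,a)-A^{\pi_t}(s,a)|\le2\epsilon.\tag{9}$$

**Proof of Lemma 1.** We have $y_{t+1}(a)=y_t(a)e^{-x_a}$ and $y_t(a)x_a=h_t\hat A_a$. Multiply the inequalities $0\le e^{-x_a}-1+x_a\le\frac12e^{|x_a|}x_a^2$ by $y_t(a)$. Since $y_t(a)x_a^2\le\eta\Gamma h_t\hat A_a^2$, this gives (4).

By (8), the mean $\bar\theta$ of the logits at $s$ is constant. Jensen's inequality gives $Z_t\ge Ke^{\bar\theta}$.

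Suppose $\sum_th_t<\infty$. By (4), each $y_t(a)$ is bounded, so the logits are bounded below. Their sum is constant, so they are also bounded above. Then $h_t\ge\eta m/\sup_tZ_t>0$, a contradiction.

Finally, suppose $\hat A_t(s,a)\ge u>0$ for all large $t$. For those $t$,
$$y_t(a)-y_{t+1}(a)\ge y_t(a)x_ae^{-x_a}\ge h_tu/\kappa.$$
Summing over $t$ contradicts $y_t(a)>0$. ∎

**Proof of Lemma 2.** The new policy is $\pi'_a=\pi_ae^{x_a}/N$, where $N=\sum_b\pi_be^{x_b}\in[\kappa^{-1/2},\kappa^{1/2}]$. Hence $\pi'\le\kappa\pi$.

Put $\hat g_a=\pi_a\hat A_a$, so that $x_a=\alpha\hat g_a$. Using $\sum_ag_a=0$ and the mean value theorem,
$$\sum_a\pi'_aA_a=\frac1N\sum_ag_a(e^{x_a}-1)=\alpha\sum_ak_a\,g_a\hat g_a\qquad\text{with }k_a\in[1/\kappa,\kappa].$$
We have $2g_a\hat g_a\ge g_a^2-(\hat g_a-g_a)^2$. By (3), $\|\hat g-g\|_2=\|H(\pi)e\|_2\le\epsilon$. The display is therefore at least $\frac\alpha2(\|g\|_2^2/\kappa-\kappa\epsilon^2)$. Now use $\eta m\le\alpha\le\eta\Gamma$. ∎

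**Proof of Lemma 3.** Fix a state $s_0$ and a step $j$ with $V_{j+1}(s_0)<V_j(s_0)$. Let $d=w_{s_0}^{\pi_{j+1}}/\Gamma$, which is a probability distribution. By (1) and Lemma 2,
$$\sum_sd(s)\|g_j(s)\|_2^2\le\kappa^2\Gamma\epsilon^2/m.$$
By $\pi_{j+1}\le\kappa\pi_j$ and the Cauchy–Schwarz inequality,
$$\sum_sw_{s_0}^{\pi_{j+1}}(s)\sum_a\pi_{j+1}(a|s)|A^{\pi_j}(s,a)|\le\Gamma\kappa\sqrt K\Big(\sum_sd(s)\|g_j(s)\|_2^2\Big)^{1/2}\le L\epsilon.$$
The left side is the discounted cost of $\pi_{j+1}$ from $s_0$ when the one-step cost is $|A^{\pi_j}|$. This cost is minimized by a deterministic stationary policy $\sigma$, so the cost of $\sigma$ is also at most $L\epsilon$. Applying (1) to both policies gives
$$|V_{j+1}(s_0)-V_j(s_0)|\le L\epsilon,\qquad|V^\sigma(s_0)-V_j(s_0)|\le L\epsilon.$$
Thus the interval $[V_{j+1}(s_0),V_j(s_0)]$ is contained in
$$\mathcal U=\bigcup_{\sigma\text{ deterministic}}\big[V^\sigma(s_0)-2L\epsilon,\ V^\sigma(s_0)+L\epsilon\big].$$
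The set $\mathcal U$ does not depend on $j$, and its length is at most $3LK^S\epsilon$. If $V_{t'}(s_0)<V_t(s_0)$, every level between these two values is crossed by a decreasing step. The whole interval between them therefore lies in $\mathcal U$. ∎

**Proof of Lemma 4.** Put $D=3LK^S$ and $\underline V(s)=\liminf_tV_t(s)$. By Lemma 3, $V_t\le\underline V+D\epsilon$ for every $t$. Lemma 1 and (9) give, for all $(s,a)$,
$$r(s,a)+\gamma\mathcal P\underline V(s,a)-\underline V(s)-(D+2)\epsilon\le\liminf_t\hat A_t(s,a)\le0.$$
So the Bellman optimality operator $\mathcal T$ satisfies $\mathcal T\underline V\le\underline V+(D+2)\epsilon$. Iterating gives $V^*\le\underline V+\Gamma(D+2)\epsilon$. Since $\Gamma(D+2)\le\Lambda/16$, the first claim follows.

For the second claim, write $e_t=\epsilon u_t$ with $\|u_t\|_\infty\le1$. The tuples $(\epsilon,u_1,u_2,\dots)$ with $\epsilon\in[0,1/2]$ form a compact space in the product topology. Each $\mathcal E_t$ is a continuous function of finitely many coordinates. The sets
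$$\{\mathcal E_t<\Lambda\epsilon/16+\Delta/8\},\qquad t\ge1,$$
are thus open, and they cover the space by the first claim. Choose $t_0$ so that those with $t\le t_0$ already cover it. Lemma 3 and $D\le\Lambda/16$ then give the bound for all $t\ge t_0$. ∎

**Proof of Theorem 1.** If $\Lambda\epsilon>\Delta$, part (a) follows directly from Lemma 4. Assume from now on that $\Lambda\epsilon\le\Delta$. Then $\mathcal E_t\le\Delta/4$ for all $t\ge t_0$, and $2\epsilon\le\Delta/4$.

*(a)* Let $\delta_t=V^*(\mu)-V_t(\mu)$, so that $\mathcal E_t\le\delta_t/m$. For $t\ge t_0$, (9) gives $\Delta(s,a)\le\frac43|A^{\pi_t}(s,a)|$ for all $(s,a)$. By (2),
$$\delta_t\le\tfrac43\Gamma\sqrt K\max_s\|g_t(s)\|_2.$$
Combining this with (1) and Lemma 2,
$$\delta_t-\delta_{t+1}\ge\frac{\eta m^2}{2\kappa}\max_s\|g_t(s)\|_2^2-\Gamma\nu\epsilon^2\ge2\chi\delta_t^2-\Gamma\nu\epsilon^2,\qquad\chi=\frac{\eta m^2}{8\kappa K\Gamma^2}.$$
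Note that $\Gamma\nu/\chi=4\kappa^2K\Gamma^4/m^2\le(2mL)^2$.

Fix $t>t_0$. If $\delta_j\le2mL\epsilon$ for some $j\in[t_0,t]$, Lemma 3 gives $\mathcal E_t\le(2L+3LK^S)\epsilon\le\Lambda\epsilon$. Otherwise $0<\delta_{j+1}\le\delta_j-\chi\delta_j^2$ for $t_0\le j<t$. Then $1/\delta_j$ grows by at least $\chi$ in each step, and $\mathcal E_t\le1/(m\chi(t-t_0))$.

*(b)* Let $b$ be sub-optimal at $s$. By (9),
$$\hat A_t(s,b)\le-\Delta(s,b)/2\qquad\text{for }t\ge t_0.\tag{10}$$
By Lemma 1, $y_t(b)\to\infty$, and so $\pi_t(b|s)=1/(Z_ty_t(b))\to0$. Hence $\mathcal E_t\to0$ by (2). Summing the updates and using (10),
$$\frac{\eta m}2\sum_{t=t_0}^T\pi_t(b|s)\Delta(s,b)\le\theta_{t_0}(s,b)+\log y_{T+1}(b).$$
Since $h_t$ is bounded, (4) gives $y_{T+1}(b)=O(T)$. Sum over $(s,b)$ and apply (2).

*(c)* Fix $s$, let $p_t$ be the probability of its sub-optimal actions, and put $z_t=(1-p_t)/p_t$. For $t\ge t_0$, (2) gives $p_t\Delta\le\mathcal E_t$, so $p_t\le1/4$. By (8) and (10), the sub-optimal logits decrease and the optimal logit increases by at least $\eta m\Delta p_t/2$. Thus
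$$z_{t+1}\ge z_t(1+\eta m\Delta p_t/2)\ge z_t+3\eta m\Delta/8.$$
It follows that $p_t\le3/(\eta m\Delta(t-t_0))$ at every state. By (2), $\mathcal E_t$ is at most $\Gamma^2$ times this bound. ∎

**Proof of Theorem 2.** Put $E=\mathcal E_\infty$ and $G=\gamma E+2\epsilon+\nu(E+2\epsilon)^2$. Fix $s$, an optimal action $a^*$, and an action $b$ with $\Delta(s,b)>G$. We have
$$\hat A_t(s,a^*)-\hat A_t(s,b)\ge\Delta(s,b)-\gamma\mathcal E_t-2\epsilon,\qquad|\hat A_t(s,a^*)|\le\mathcal E_t+2\epsilon.$$
By (4), for all large $t$ the difference $y_t(b)-y_t(a^*)$ increases by at least $h_t(\Delta(s,b)-G)/2$. Lemma 1 then gives $y_t(b)\to\infty$ and $\pi_t(b|s)\to0$. By (2), $E\le\Gamma G$, that is,
$$(1-2\gamma)E\le2\epsilon+\nu(E+2\epsilon)^2.\tag{11}$$
Lemma 4 gives $E+2\epsilon\le\Lambda\epsilon$, which proves the first bound.

Now let $\eta\le(1-2\gamma)/10$. Then $\Gamma<2$, $\kappa<3/2$ and $E+2\epsilon\le3$, so $\nu(E+2\epsilon)\le(1-2\gamma)/2$. Substituting in (11) gives $(1-2\gamma)E/2\le3\epsilon$. ∎

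### A.2 Proofs for Section 4: the regularized update

Under (5) we have $\alpha_t(s)\tau\le\Gamma\tau/\beta\le1$, so the step size condition of Lemma 5 always holds.

**Proof of Lemma 5.** The sum of coordinates is preserved because $\mathbf 1^\top H(\pi)=0$. Fix a proper nonempty set $B$, and let
$$u=M|B|(K-|B|)-\sum_{a\in B}v_a\ge0$$
be the slack in its constraint. For $a\in B$ and $b\notin B$, adding the constraints for $B\setminus\{a\}$ and $B\cup\{b\}$ gives $v_a-v_b\ge2M-2u$. Therefore
$$\sum_{a\in B}[H(\pi)(q-\tau v)]_a=\sum_{a\in B,\,b\notin B}\pi_a\pi_b\big(q_a-q_b-\tau(v_a-v_b)\big)\le\tfrac14\cdot2\tau u.$$
The sum over $B$ increases by at most $\alpha\tau u/2\le u$, so the constraint is preserved. ∎

**Proof of Lemma 6.** We define the decomposition recursively, starting from $v_1=0$. Given $v_t$, put $\phi_t=\theta_t-v_t$, $\pi=\pi_t$ and $\pi'=\pi_{\phi_t}$. Write
$$\tilde Q^\pi-\tilde Q^{\pi'}=b+b',$$
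where $b$ is the left side clipped entrywise to $[-\epsilon,\epsilon]$. At each state, set
$$v_{t+1}=v_t+\alpha_tH(\pi)(e_t+b-\tau v_t).$$
By Lemma 5, $v_t(s,\cdot)\in\mathcal C_{2\epsilon/\tau}$ for all $s$ and $t$. With (5), this gives
$$\|v_t\|_\infty\le\omega:=\frac{2K\epsilon}\tau\le\frac m{24K\Gamma^2}.$$
Subtracting the recursion for $v_t$ from Update 2,
$$(\phi_{t+1}-\phi_t)(s,\cdot)=\eta\,w^\pi_\mu(s)\,u(s),\qquad u(s)=H(\pi(\cdot|s))\big[\tilde Q^{\pi'}-\tau\phi_t+b'\big](s,\cdot).$$

Let $n(s)=H(\pi'(\cdot|s))[\tilde Q^{\pi'}-\tau\phi_t](s,\cdot)$ and $N=\max_s\|n(s)\|_2$. By (F1), $\nabla f(\phi_t)$ has blocks $w_\mu^{\pi'}(s)n(s)$, so $\|\nabla f(\phi_t)\|_2\ge mN$. At each state,
$$n_a=\pi'_a\big(\tilde Q^{\pi'}_a-\tau\log\pi'_a-\tilde V^{\pi'}\big),\qquad\sum_an_a=0.$$
The ratios $k_a=\pi_a/\pi'_a$ lie in $[e^{-2\omega},e^{2\omega}]$, so $|k_a-1|\le3\omega$. By Hoeffding's lemma,
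$$\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi v_t+\log\mathbb E_\pi e^{-v_t}\le\omega^2/2.$$

*Values.* Telescoping $\tilde V^{\pi'}$ along trajectories of $\pi$ gives
$$\tilde V^\pi(s_0)-\tilde V^{\pi'}(s_0)=\sum_sw^\pi_{s_0}(s)\Big[\sum_a(k_a-1)n_a-\tau\,\mathrm{KL}(\pi\|\pi')\Big](s).$$
Consequently,
$$\|\tilde V^\pi-\tilde V^{\pi'}\|_\infty\le3\Gamma\omega\sqrt KN+\Gamma\tau\omega^2/2.$$
This proves (7), since $3\Gamma\omega\sqrt K\le m/8$. The same bound holds for $\|\tilde Q^\pi-\tilde Q^{\pi'}\|_\infty$. Its second term equals $\Gamma K\omega\epsilon\le\epsilon$, so the remainder after clipping satisfies $\|b'\|_\infty\le3\Gamma\omega\sqrt KN$.

*Directions.* At each state, $\tilde Q^{\pi'}-\tau\phi_t$ differs from the vector $(n_a/\pi'_a)_a$ by a constant. Thus
$$\big[H(\pi)(\tilde Q^{\pi'}-\tau\phi_t)\big]_a=k_an_a-\pi_a\sum_{a'}(k_{a'}-1)n_{a'}.$$
Applying (3) to $b'$, we obtain
$$\|u(s)-n(s)\|_2\le3\omega(1+\sqrt K)N+\|b'\|_\infty\le9\Gamma\omega\sqrt KN.$$
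Let $\mathcal P^\pi$ be the state transition matrix of $\pi$. The identity $w^\pi_\mu-w^{\pi'}_\mu=\gamma w_\mu^\pi(\mathcal P^\pi-\mathcal P^{\pi'})(I-\gamma\mathcal P^{\pi'})^{-1}$ gives $\|w^\pi_\mu-w^{\pi'}_\mu\|_1\le3\Gamma^2\omega$. The left side of (6) is therefore at most
$$9\Gamma^2\omega\sqrt KN+3\Gamma^2\omega N\le mN/2\le\tfrac12\|\nabla f(\phi_t)\|_2.\qquad∎$$

**Proof of Theorem 3.** Adding a constant to the logits at a state changes neither the policy nor the increments. We may therefore center them. The centered initial logits lie in $\mathcal C_{M_0}$, because their sum over a set $B$ equals
$$\frac1K\sum_{a\in B,\,b\notin B}\big(\theta_1(s,a)-\theta_1(s,b)\big).$$
Since $\|\tilde Q^{\pi_t}+e_t\|_\infty\le R+\tau\le\tau M_0$, Lemma 5 keeps them in $\mathcal C_{M_0}$. Hence $\|\phi_t\|_\infty\le(K-1)M_0+1\le KM_0$, and every entry of $\pi_{\phi_t}$ is at least $c_0$.

Write $d_t=(\phi_{t+1}-\phi_t)/\eta$ and $\nabla_t=\nabla f(\phi_t)$. By (F2), $\eta\beta\le1$ and (6),
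$$f(\phi_{t+1})-f(\phi_t)\ge\eta\langle\nabla_t,d_t\rangle-\frac\eta2\|d_t\|_2^2=\frac\eta2\big(\|\nabla_t\|_2^2-\|d_t-\nabla_t\|_2^2\big)\ge\frac{3\eta}8\|\nabla_t\|_2^2.$$
With (F3), this gives $f^*-f(\phi_t)\le Re^{-2\lambda(t-1)}$.

Smoothness implies $\|\nabla_t\|_2^2\le2\beta(f^*-f(\phi_t))$. Assumption 1 implies $\|\tilde V^*-\tilde V^{\pi_{\phi_t}}\|_\infty\le(f^*-f(\phi_t))/m$. Combining these bounds with (7) proves the theorem. ∎

### A.3 Proofs for Section 5: the lower bounds

**Proof of Lemma 7.** Each state has a current *side* $i\in\{0,1\}$, initially $\sigma_0(s)$. Write its logits as $c_i\pm\ell$ on $(i,\pm)$ and $c_{1-i}$ on both other actions. We always give those two other actions equal errors, so their logits remain equal. The side is reassigned only when $\ell=0$.

Put $x=c_i-c_{1-i}$ and $z=e^x$. The opposite side has probability $p=1/(1+z\cosh\ell)$. A prime denotes the value after one step. Since $c_0+c_1$ is conserved,
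$$x'-x=-\alpha p\,\hat A_{1-i}.$$
Hence $|x'-x|\le2\eta\Gamma^2p$ and $e^{|x'-x|}\le\kappa^2$, which give
$$|z'-z|\le C_1/\cosh\ell,\qquad C_1=2\eta\Gamma^2\kappa^2.\tag{12}$$
We use two operations at a state.

*Steering.* Fix $\ell^*>0$, and suppose $0\le\ell\le\ell^*$ and $p\le2/T$. Put errors $\pm u$ on $(i,\pm)$, where $|u|\le\epsilon$, and zero errors on the other side. If $\pi_\pm$ are the probabilities of $(i,\pm)$, then
$$\ell'-\ell=\frac\alpha2\Big[(\pi_+-\pi_-)A_i+u\big(\pi_++\pi_--(\pi_+-\pi_-)^2\big)\Big].$$
The true advantage satisfies $|A_i|\le\Gamma p$. The coefficient of $u$ inside the brackets is at least $4\pi_+\pi_-=(1-p)^2/\cosh^2\ell$. For large $T$, any increment of magnitude at most $\eta m\epsilon/(4\cosh^2\ell^*)$ can therefore be realized exactly. So we can hold $\ell$ fixed, or move it between $0$ and $\ell^*$ in exactly $J$ steps, where $J$ does not depend on $T$.

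*Pushing.* Suppose that $\ell=0$ at $s_k$, and that every other state $s$ has side $\sigma_k(s)$ and $p\le2/T$. Assign the side $i=\sigma_k(s_k)$ to $s_k$. If the side changes, this replaces $z$ by $1/z$. Put error $+\epsilon$ on both copies of $i$ and $-\epsilon$ on the other two actions. Continue until $z\ge T$, taking no steps if this already holds.

By admissibility and the uniform continuity of $\pi\mapsto Q^\pi$, for large $T$ we have $\hat Q_i-\hat Q_{1-i}\ge\epsilon-\zeta$ throughout. Thus
$$x'-x\ge\eta m(\epsilon-\zeta)\,p(1-p),\qquad p(1-p)\ge\frac1{4\cosh x}.$$
On $[x,x']$ the function $\cosh$ is at least $\kappa^{-2}\cosh x$, so
$$\sinh x'-\sinh x\ge c_2:=\frac{\eta m(\epsilon-\zeta)}{4\kappa^2}.\tag{13}$$
A push that starts from $z\ge1/(3BT)$ therefore lasts at most $C_2T$ steps, where $C_2=2B/c_2+1$. By (12), it either leaves $z$ unchanged or ends with $z\in[T,T+C_1]$.

*The strategy.* First steer every state to $\ell=\ell^*$. In stage $k$, steer $s_k$ to $\ell=0$, push it, and steer it back to $\ell^*$. All other states are held at $\ell^*$. Let $t_k$ be the end of this stage.

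By eventual periodicity, there is an $N$ with two properties. Every state is selected at least once in any $N$ consecutive stages. Every change of side at a state occurs within $N$ stages of its previous change, or of the start if there is none. Choose $\ell^*>0$ with $\cosh\ell^*\ge4NC_1C_2$, which fixes $J$. Finally, take $T\ge8NJC_1$ large enough for both operations.

We verify two claims by induction on time.

1. Outside its own pushes, each state has $z\ge T/2$, and hence $p\le2/T$.
2. Just before a change of side, $z\le3BT$.

While these claims hold, both operations are available and each push lasts at most $C_2T$ steps. Consider a state from the start, or from the end of one of its pushes, until one of its pushes at most $N$ stages later. By (12), the total variation of its $z$ outside its own pushes is at most
$$2NJC_1+\frac{NC_1C_2T}{\cosh\ell^*}\le\frac T2.$$
Since $z\ge T$ initially and after every push, claim 1 persists. Also, $z\le\max\{BT,T+C_1\}$ initially and after every push of positive length, which includes every change of side. So claim 2 persists.

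Claim 1 gives the conclusion at the times $t_k$. A push without a change of side only increases $z$, which gives the last assertion of the lemma. ∎

**Proof of Theorem 4.** We describe two-action MDPs with rewards in $[-\frac12,\frac12]$. The required MDPs are their doublings with $\frac12$ added to every reward. This shift changes neither advantages nor sub-optimality.

*The ladder.* For $\zeta>0$, define
$$G_0=0,\qquad G_j=2\gamma G_{j-1}+2\zeta,\qquad r_j=\gamma G_{j-1}+2\zeta.$$
Then $G_n=2\zeta\Sigma_n$, and we require $G_n\le\frac12$.

The states are $\bot$ and $X_j,Y_j$ for $1\le j\le n$, with the convention $X_0=Y_0=\bot$. The state $\bot$ is absorbing, with reward $0$ for action $0$ and $-\frac12$ for action $1$. At both $X_j$ and $Y_j$:

- action $0$ has reward $0$ and leads to $Y_{j-1}$;
- action $1$ has reward $-r_j$ and leads to $X_{j-1}$.

For a policy $\pi$, the difference $g_j=Q^\pi(\cdot,0)-Q^\pi(\cdot,1)$ is the same at $X_j$ and $Y_j$. Put $b_j=\pi(1|X_j)-\pi(1|Y_j)\in[-1,1]$. Then $V^\pi(Y_j)-V^\pi(X_j)=b_jg_j$, and so
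$$g_1=2\zeta,\qquad g_j=r_j+\gamma b_{j-1}g_{j-1}.\tag{14}$$
By induction, $2\zeta\le g_j\le G_j$ for every policy. If $b_1=\dots=b_{j-1}=1$, then $g_j=G_j$. If $(b_1,\dots,b_{j-1})=(1,\dots,1,-1)$, then $g_j=2\zeta$.

Selecting action $0$ is always admissible. Selecting action $1$ at level $j$ is admissible when $g_j=2\zeta$. It follows that any assignment of actions on levels $1,\dots,j$ can be reached from any other by admissible steps within those levels. Indeed, by induction on $j$, we first arrange the lower levels so that $g_j=2\zeta$. We then set $X_j$ and $Y_j$, and finally move the lower levels to their target.

*(a)* Take $\zeta=(1-\xi/2)\epsilon$ and $\sigma_0\equiv0$. One period of the schedule moves to the policy $\bar\sigma$ with $b_1=\dots=b_n=1$, and then selects every state with action $0$. We have $V^*\equiv0$ and $V^{\bar\sigma}(Y_n)=0$, so $V^{\bar\sigma}(X_n)=-G_n$.

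Starting from the uniform policy, first run $t$ steps without errors. Copies keep equal logits, and action $0$ is better by at least $2\zeta$ at every state. We may thus apply (12), and (13) with $2\zeta$ in place of $\epsilon-\zeta$. They show that the odds of action $0$ lie in $[c't,\,1+C_1t]$ at every state, for a constant $c'>0$.

The hypothesis of Lemma 7 therefore holds with a fixed $B$ and with $T=c't$ as large as we wish. For large $T$, continuity of $V^\pi$ gives $\mathcal E_\infty\ge(1-\xi/2)G_n\ge(1-\xi)\,2\epsilon\Sigma_n$.

*(b)* Put $\gamma'=(2\gamma+1)/4\in(\frac12,\gamma)$ and $q=1-\gamma'/\gamma$. Define $G_j$ and $r_j$ with $\gamma'$ in place of $\gamma$, and choose $\zeta$ so that $G_n=\frac12$. Then $r_n\in[\frac14,\frac12]$ and
$$\epsilon:=2\zeta\le\tfrac12(2\gamma')^{1-n}=\tfrac12\big(\gamma+\tfrac12\big)^{1-n}.$$

Add a state $U$. There, action $0$ has reward $0$ and leads to $\bot$, while action $1$ has reward $\gamma r_n$ and leads to $X_n$. At each $X_j$ and $Y_j$, redirect the transition with probability $q$: to $U$ under action $0$, and to $\bot$ under action $1$.

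We first compute the gaps. We have $V^*\ge0$, $V^*(\bot)=0$ and $V^*(X_j)=V^*(Y_j)$. Also, $V^*(U)\ge\gamma r_n>\frac18$. The gap is $\frac12$ at $\bot$, it is $V^*(U)$ at $U$, and it is $r_j+\gamma qV^*(U)$ at level $j$. Since $\gamma q=(2\gamma-1)/4$, we get $\Delta\ge(2\gamma-1)/32$.

Let $\sigma_0$ play action $1$ at $X_n$ and action $0$ elsewhere. While $U$ and $\bot$ play action $0$, both have value $0$, so (14) holds with $\gamma'$ in place of $\gamma$. One period of the schedule arranges the lower levels so that $g_n=2\zeta$, selects $X_n$ with action $1$, and then selects every other state with action $0$.

Only the step at $U$ needs a new admissibility check. Since $X_n$ plays action $1$, every positive reward $\gamma r_n$ is followed at once by the reward $-r_n$, and the two cancel after discounting. Hence $Q^\pi(U,1)\le0=Q^\pi(U,0)$, whatever $\pi$ does at $U$.

Initialize the logits at $\log T$ on the copies of $\sigma_0(s)$ and at $0$ elsewhere, and apply Lemma 7 with $B=1$. The scheduled action at $U$ never changes, and $V_t(\bot)\le0$. Thus $V_t(U)\le2\Gamma/T$ for all $t$. For large $T$, this gives $\mathcal E_t\ge V^*(U)-2\Gamma/T\ge\frac18$ for all $t$. ∎
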